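\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\rr{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cS{\mathcal{S}}
\def\cV{\mathcal{V}}
\def\eps{\varepsilon}

\title{An asymptotically tight lower bound on capture time\\ in high-dimensional multi-pursuer single-evader games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum time in which $m$ cooperating pursuers capture a surrounded, equally fast evader in $\rr^n$ is studied. The game is played in continuous time, with point capture, and the pursuers observe the evader's velocity. The evader can always survive for a time equal to its distance $R$ from the farthest vertex of its Voronoi cell. We determine how far this bound can be improved when the pursuers start at distances much smaller than $R$, and $n$ and $m$ are unrestricted: the largest possible factor is exactly $3\sqrt3/4$. The proof combines an evasion strategy based on discrepancy minimization with a matching pursuit strategy. If $n\to\infty$, $m/n\to\infty$ and $\ln m=o(n)$, the least capture time achievable by $m$ pursuers starting at distance at least one is asymptotic to $\frac{3\sqrt3}{4}\sqrt{n/(8\ln(m/n))}$, and a uniformly random placement on the unit sphere attains it with high probability. Finally, a planar three-pursuer example shows that the lower bound of Casini and Garulli cannot be approached in every game.
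\end{abstract}

\begin{keywords}
pursuit-evasion games, cooperative control, differential games, discrepancy theory.
\end{keywords}

\section{Introduction}\label{sec:intro}

The pursuit of one evader by a team of equally fast agents is a classical differential game \cite{isaacs}. Its outcome has been known for decades: capture can be forced exactly when the evader starts in the interior of the convex hull of the pursuers \cite{pshenichnyi,jankovic,kopparty}. Much less is known about its duration. Sufficient conditions for the optimality of a pursuit time are given in \cite{ivanov}, while cooperative strategies with capture guarantees have been designed for related models in \cite{zhou,cg25,patra}. For a positive capture radius, the minimum-time problem is reported to be open already for three pursuers in the plane \cite{cg25}.

The work closest to ours is due to Casini and Garulli \cite{cg20,cg22}. For three pursuers in the plane, they compute the length of the game under the decentralized strategy of \cite{pshenichnyi,kopparty}, and they prove that cooperation can at most halve it. Their argument rests on a lower bound $\underline B$, obtained by sending the evader straight to a vertex of its Voronoi cell. In \cite{cg20}, they ask for a cooperative strategy which attains or approaches $\underline B$. Let $R$ be the distance from the evader to the farthest vertex of the cell, and let $d$ be its distance from the farthest pursuer. Then $R\le\underline B\le R+d/2$, so that $\underline B$ reduces to $R$ when $d\ll R$. This is the regime of the games in \cite{cg20} for which cooperation halves the capture time. It is also unavoidable in high dimension, if the pursuers start at a common distance and are not exponentially many.

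In this paper, we find the largest possible gap between $\underline B$ and the optimal capture time in the limit $d/R\to0$, when the dimension $n$ and the number $m$ of pursuers are unrestricted. It is a factor
\[
\kappa=\frac{3\sqrt3}{4}=1.299\ldots
\]
The main contribution is a lower bound which holds against all cooperative strategies and depends only on $n$ and on the initial distances. It is obtained by an evader which keeps turning and never reaches the point it is heading for. A pursuit strategy with capture time $(\kappa+o(1))R$, as $d/R\to0$, shows that the constant in this bound is optimal. The two results give the asymptotic value of the game for pursuers placed uniformly at random on a sphere around the evader, when $m/n\to\infty$ and $\ln m=o(n)$. They also give the exact asymptotic gain from cooperation in those games. Lastly, we exhibit planar three-pursuer games whose optimal length is at least $(17/15-o(1))\underline B$. Hence, no strategy can approach $\underline B$ from all initial conditions, even in the setting of \cite{cg20}.

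The evader's turns use an idea from discrepancy theory. Exponential weights are assigned to the constraints, and small steps are taken orthogonally to the most critical ones. This is due to Levy, Ramadas and Rothvoss \cite{lrr}, who build on Lovett and Meka \cite{lm}. The static estimate that $R$ is at least of order $\sqrt{n/\ln(m/n)}$, for $m\ge2n$ pursuers at unit distance, is also known, see, e.g., \cite{gluskin}. What is added here is a choice of weights which the motion of the pursuers cannot increase, and an optimal way of alternating turns and straight runs.

The game is formulated in Section~\ref{sec:game}. Section~\ref{sec:pursuit} presents the pursuit strategy and Section~\ref{sec:lower} the lower bound. In Section~\ref{sec:tight}, the two are shown to match and are compared with the decentralized strategy. The planar example is given in Section~\ref{sec:example}, and Section~\ref{sec:conclusions} contains concluding remarks.

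\section{Pursuit-evasion game}\label{sec:game}

\subsection{Notation}
The Euclidean norm is $\|\cdot\|$, and $v'$ is the transpose of $v$. For $a\in\rr$, we set $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. Expectation is denoted by $\EE$. Throughout, $\kappa=3\sqrt3/4$.

\subsection{Problem formulation}
An evader $E$ and $m$ pursuers $P_1,\dots,P_m$ move in $\rr^n$, $n\ge2$, according to
\[
\dot E(t)=e(t),\qquad \dot P_i(t)=w_i(t),\quad i=1,\dots,m .
\]
Let $z_i=P_i-E$. Capture occurs when $z_i(t)=0$ for some $i$. We adopt the assumptions of \cite{cg20}.

\begin{assumption}\label{ass:speed}
The controls are measurable, and $\|e(t)\|=\|w_i(t)\|=1$.
\end{assumption}
\begin{assumption}\label{ass:hull}
The point $E(0)$ is interior to the convex hull of the pursuers, and $z_i(0)\ne0$ for all $i$.
\end{assumption}

A \emph{cooperative strategy} is a nonanticipative map from $e(\cdot)$ to $(w_1(\cdot),\dots,w_m(\cdot))$. Thus, the pursuers know all positions and the evader's current velocity, but not its future moves. The optimal game length $M_\cC$ is the infimum, over these strategies, of the worst-case capture time. The evasion strategies of Sections~\ref{sec:lower} and~\ref{sec:example} select a constant direction at finitely many instants, using only the current positions. By induction on these instants, they define a control $e(\cdot)$ against every cooperative strategy.

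In the decentralized \emph{$\cD$-strategy} of \cite{pshenichnyi,kopparty,cg20}, a pursuer with relative position $z$ plays
\begin{equation}\label{eq:wD}
w_\cD=e-\frac{2(z'e)_+}{\|z\|^2}\,z .
\end{equation}
The worst-case capture time under this strategy is denoted by $M_\cD$.

The Voronoi cell of the evader is
\[
\cV(t)=\{X\in\rr^n\colon \|X-E(t)\|\le\|X-P_i(t)\|,\ i=1,\dots,m\}.
\]
By Assumption~\ref{ass:hull}, $\cV(0)$ is a bounded polytope. Define
\[
R=\max_{X\in\cV(0)}\|X-E(0)\|,\qquad d=\max_i\|z_i(0)\| .
\]
The evader can safely run to any interior point of $\cV(0)$, so $M_\cC\ge R$. For $n=2$ and $m=3$, the bound of \cite[Theorem~2]{cg20} is
\begin{equation}\label{eq:B}
\underline B=\max_V\ \tfrac12\big(\|V-E(0)\|+\|V-P_V(0)\|\big),
\end{equation}
where $V$ ranges over the vertices of $\cV(0)$ and $P_V$ is the pursuer farthest from $V$. For general $n$ and $m$, we use \eqref{eq:B} only as a term of comparison. Whichever pursuer is associated with each vertex, one has
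\begin{equation}\label{eq:BR}
R\le\underline B\le R+d/2 .
\end{equation}

\section{Cooperative pursuit strategy}\label{sec:pursuit}

The strategy in this section combines \eqref{eq:wD} with lead pursuit. Given $L>0$, a pursuer heading for the point $E+Le$ plays
\begin{equation}\label{eq:wL}
w_L=\frac{Le-z}{\ell},\qquad \ell=\|Le-z\| .
\end{equation}
Fix $r_0>R$ and let $r_1=\min\{r_0,25d\}$. The pursuers share a decreasing function $r(t)$, with $r(0)=r_0$, and act in two steps.
\begin{enumerate}
\item While $r>r_1$, let
\begin{equation}\label{eq:step1}
L=\frac{\sqrt3}{2}\,r,\qquad \theta=\frac{8d}{r},\qquad \dot r=-\frac1\kappa+2\theta .
\end{equation}
Each pursuer plays $w=(1-\theta)w_L+\theta w_\cD-\mu z$, where $\mu\ge0$ is the largest number for which $\|w\|=1$.
\item Once $r$ has reached $r_1$, let $L=4r$ and $\dot r=-1/8$. Each pursuer plays $w_L$ if $\ell\ge L$, and $w_\cD$ otherwise.
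\end{enumerate}
The first step determines the leading term of the capture time, while the second only serves to end the game. The team needs to agree on $r_0$ and $d$ at time $0$, and no later communication is required.

\begin{theorem}\label{th:upper}
Under Assumptions~\ref{ass:speed}--\ref{ass:hull}, for all $n$ and $m$,
\begin{equation}\label{eq:upper}
M_\cC\le\kappa R+27\,d\,\ln\!\Big(1+\frac Rd\Big)+200\,d .
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in the appendix.
\end{proof}

\begin{remark}\label{rem:circle}
The constants multiplying $d$ have not been optimized, but some term in $d$ is necessary. If $m$ pursuers are equally spaced on the unit circle around the evader, then $M_\cC\ge1$, because the evader can stay arbitrarily close to the center. On the other hand, $R\to1/2$ as $m\to\infty$.
\end{remark}

\section{Lower bound on capture time}\label{sec:lower}

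In this section, an evasion strategy is constructed. Fix an integer $\nu$ with $1\le\nu\le n-1$, and a number $S$ with $0<S<n-\nu$. The evader stores a vector $y\in\rr^n$ and a scalar $\beta>0$. They define a target $X=E+y/\beta$ and the weights
\begin{equation}\label{eq:F}
F_i=\exp\Big(\nu\,y'z_i-\frac{\nu\beta}{2}\|z_i\|^2\Big)
=\exp\Big(-\frac{\nu\beta}{2}\big(\|P_i-X\|^2-\|E-X\|^2\big)\Big).
\end{equation}
The pair $(y,\beta)$ is called \emph{safe}, for given positions of the players, if
\[
F_i<1\ \text{ for all } i,\qquad \sum_{i=1}^mF_i\le S .
\]
The first condition implies that no $z_i$ is zero and that $X$ is interior to the Voronoi cell. The next two lemmas describe two operations which preserve safety: a \emph{run} and a \emph{turn}.

\begin{lemma}\label{lem:run}
Let $(y,\beta)$ be safe, with $y\ne0$, and let $\beta^+>\beta$. Let the evader move in the direction $y/\|y\|$ for a time
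\begin{equation}\label{eq:runtime}
\|y\|\Big(\frac1\beta-\frac1{\beta^+}\Big).
\end{equation}
Then, whatever the pursuers do, it is not captured, and $(y,\beta^+)$ is safe for the final positions.
\end{lemma}
\begin{proof}
Keep $X$ and $y$ fixed. The distance $b(t)=\|E(t)-X\|$ decreases at unit rate from $\|y\|/\beta$ to $\|y\|/\beta^+$. Setting $\beta(t)=\|y\|/b(t)$, the relation $X=E(t)+y/\beta(t)$ holds throughout the run. The gap $h_i(t)=\|P_i(t)-X\|-b(t)$ is initially positive. It is nondecreasing, since $\|P_i(t)-X\|$ decreases at most at unit rate. By \eqref{eq:F},
\[
-\ln F_i(t)=\frac{\nu\|y\|}{2}\,h_i(t)\Big(2+\frac{h_i(t)}{b(t)}\Big),
\]
which is nondecreasing. Hence no weight increases, and $(y,\beta(t))$ is safe at all times.
\end{proof}

\begin{lemma}\label{lem:turn}
Let $(y,\beta)$ be safe and let $\Delta>0$. There exists $y^+$, with $\|y^+\|^2=\|y\|^2+\Delta$, such that $(y^+,\beta+\Delta)$ is safe for the same positions.
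\end{lemma}
\begin{proof}
We follow the method of \cite{lm,lrr}. Choose $q$ with $S/(n-\nu)<q<1$. Write $\Delta=N\delta^2$, with $\delta>0$ and the integer $N$ so large that $\exp(\nu\delta\|z_i\|)\le1/q$ for all $i$. It suffices to prove the claim with $\delta^2$ in place of $\Delta$, and to apply it $N$ times.

Let $I=\{i\colon F_i\ge q\}$. Since $|I|\le S/q<n-\nu$, the vectors $y$ and $z_i$, $i\in I$, are at most $n-\nu$ in number. Hence, there is a $\nu$-dimensional subspace $U$ orthogonal to all of them. For a unit vector $\xi\in U$, replace $(y,\beta)$ by $(y+\delta\xi,\beta+\delta^2)$. Then $\|y\|^2$ increases by $\delta^2$, and $F_i$ is multiplied by
\begin{equation}\label{eq:factor}
\exp\Big(\nu\delta\,\xi'z_i-\frac{\nu\delta^2}{2}\|z_i\|^2\Big).
\end{equation}
This factor is at most $1$ for $i\in I$, and at most $1/q$ for $i\notin I$. So, all weights remain smaller than $1$, for every choice of $\xi$.

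Now let $\xi$ be uniformly distributed on the unit sphere of $U$. For $v\in\rr^n$, the odd moments of $\xi'v$ vanish, and for $j\ge1$
\[
\EE(\xi'v)^{2j}\le\frac{1\cdot3\cdots(2j-1)}{\nu(\nu+2)\cdots(\nu+2j-2)}\,\|v\|^{2j}\le\frac{(2j)!}{j!}\Big(\frac{\|v\|^2}{2\nu}\Big)^j .
\]
Therefore $\EE\exp(\xi'v)\le\exp(\|v\|^2/(2\nu))$. Taking $v=\nu\delta z_i$ shows that \eqref{eq:factor} has mean at most $1$. Thus, for some $\xi$ the sum of the weights does not increase.
\end{proof}

A turn takes no time, since it only changes the data stored by the evader. We can now state the lower bound.

\begin{theorem}\label{th:lower}
Let Assumptions~\ref{ass:speed}--\ref{ass:hull} hold. Let $T>0$ and $\nu\in\{1,\dots,n-1\}$ satisfy
\begin{equation}\label{eq:criterion}
\sum_{i=1}^m\exp\Big(-\frac{27\,\nu\,\|z_i(0)\|^2}{128\,T^2}\Big)<n-\nu .
\end{equation}
Then $M_\cC\ge T$ and $R\ge T/\kappa$.
\end{theorem}
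\begin{proof}
Let $S$ be the left-hand side of \eqref{eq:criterion}, and let $k_0=3/(8T)$. Since $3k_0^2/2=27/(128T^2)$, the pair $(0,3k_0^2)$ is safe at time $0$.

A turn from this pair with $\Delta=3k_0^2$ gives a target in $\cV(0)$ at distance $\sqrt3k_0/(6k_0^2)=T/\kappa$ from the evader. This proves the bound on $R$.

For the bound on $M_\cC$, fix $\rho>1$ and set $k_j=\rho^jk_0$. Starting again from $(0,3k_0^2)$, the evader makes a smaller turn, with $\Delta=k_0^2$. This gives a safe pair satisfying
\begin{equation}\label{eq:stage}
\|y\|=k_j,\qquad\beta=4k_j^2
\end{equation}
for $j=0$. From a safe pair satisfying \eqref{eq:stage}, stage $j$ proceeds as follows.
\begin{enumerate}
\item The evader runs as in Lemma~\ref{lem:run}, with $\beta^+=k_j^2+3k_{j+1}^2$.
\item It turns as in Lemma~\ref{lem:turn}, with $\Delta=k_{j+1}^2-k_j^2$.
\end{enumerate}
The resulting pair is safe and satisfies \eqref{eq:stage} for $j+1$. Hence, the evader completes any finite number of stages without being captured. By \eqref{eq:runtime}, stage $j$ lasts
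\[
\tau_j=\frac1{k_j}\Big(\frac14-\frac1{1+3\rho^2}\Big)=\frac{3(\rho^2-1)}{4k_j(1+3\rho^2)} .
\]
It follows that
\[
M_\cC\ge\sum_{j=0}^\infty\tau_j=\frac{2\rho(\rho+1)}{1+3\rho^2}\,T .
\]
Letting $\rho\to1$ gives $M_\cC\ge T$.
\end{proof}

\begin{remark}
As $\rho\to1$, the evader's target lies ahead of it by two thirds of the remaining time. The pursuers of Section~\ref{sec:pursuit} use the same proportion, since $L=\frac23\kappa r$ in \eqref{eq:step1}.
\end{remark}

\begin{remark}
No path fixed in advance can guarantee survival beyond $t=R+d$. If $E(t)\in\cV(0)$, every pursuer starts within distance $t$ of $E(t)$. Otherwise, some pursuer starts closer to $E(t)$ than the evader does. Thus, when $d\ll R$, a bound of order $\kappa R$ cannot be obtained by comparing a single path with the reachable sets of the pursuers.
\end{remark}

\section{Tightness of the bounds and value of cooperation}\label{sec:tight}

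In this section, Theorems~\ref{th:upper} and~\ref{th:lower} are shown to match. Let $n\to\infty$, and let $m=m(n)$ satisfy
\begin{equation}\label{eq:regime}
\frac mn\to\infty,\qquad \frac{\ln m}{n}\to0 .
\end{equation}
Define
\[
\Lambda=\ln\frac mn,\qquad R_n=\sqrt{\frac{n}{8\Lambda}} .
\]
Both quantities tend to infinity. We use two standard results on independent random vectors $\zeta_1,\dots,\zeta_m$, uniformly distributed on the unit sphere of $\rr^n$.
\begin{itemize}
\item[(a)] Let $0<p<1$ and $m\ge\frac{8(n+1)}{p}\log_2\frac{13}{p}$. With probability at least $1-2^{-n}$, every half-space of probability greater than $p$ contains some $\zeta_i$. This is the $\eps$-net theorem \cite{hw}, with the constants of \cite{behw}, for a class of Vapnik--Chervonenkis dimension $n+1$.
\item[(b)] Let $f\colon\rr\to\rr$ be $1$-Lipschitz, with $f(0)=0$, and let $\epsilon_i$ be independent random signs. The symmetrization and contraction inequalities \cite[Lemma~6.3 and Theorem~4.12]{lt} give
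\[
\EE\sup_{\|u\|=1}\Big|\frac1m\sum_{i=1}^mf(u'\zeta_i)-\EE f(u'\zeta_1)\Big|\le\frac4m\,\EE\Big\|\sum_{i=1}^m\epsilon_i\zeta_i\Big\|\le\frac4{\sqrt m}.
\]
\end{itemize}
Recall also that, for $\|u\|=1$, the variable $u'\zeta_1$ has density $c_n(1-t^2)^{(n-3)/2}$ on $[-1,1]$, where $c_n\sim\sqrt{n/(2\pi)}$.

\begin{theorem}\label{th:value}
Let Assumption~\ref{ass:speed} and \eqref{eq:regime} hold.
\begin{itemize}
\item[(i)] Uniformly over all initial conditions satisfying Assumption~\ref{ass:hull} and $\|z_i(0)\|\ge1$ for every $i$, one has $M_\cC\ge(\kappa-o(1))R_n$.
\item[(ii)] Let $z_i(0)=\zeta_i$, $i=1,\dots,m$. Outside an event whose probability tends to $0$, Assumption~\ref{ass:hull} holds and
\begin{equation}\label{eq:value}
R=(1+o(1))R_n,\qquad M_\cC=(\kappa+o(1))R_n,\qquad M_\cD=(1+o(1))\sqrt{\frac{\pi n}{2}} .
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
Let $\nu=n-\lceil n/\Lambda\rceil$, which belongs to $\{1,\dots,n-1\}$ for large $n$. Define $T$ by
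\[
\frac{27\nu}{128T^2}=\Lambda+\ln(2\Lambda).
\]
If $\|z_i(0)\|\ge1$ for all $i$, the left-hand side of \eqref{eq:criterion} is at most $n/(2\Lambda)<n-\nu$. Since $\kappa^2=27/16$, one has $T\sim\kappa R_n$. Theorem~\ref{th:lower} gives (i), along with $R\ge(1-o(1))R_n$.

Consider now the random placement. Fix $\eps\in(0,1)$ and let $h=(1-\eps)\sqrt{2\Lambda/n}$. By \eqref{eq:regime}, $h\to0$ and $h\sqrt n\to\infty$. Integrating the density over $[h,h+n^{-1/2}]$ gives, for every unit vector $u$,
\[
\Pr(u'\zeta_1\ge h)\ge\exp\big(-((1-\eps)^2+o(1))\Lambda\big).
\]
For large $n$, this exceeds $p=\exp(-(1-\eps)\Lambda)$. Moreover, $mp/n=\exp(\eps\Lambda)$, whereas $\log_2(13/p)=O(\Lambda)$. So (a) applies: with probability tending to $1$, for every unit vector $u$ there is an index $i$ with $u'\zeta_i\ge h$. In this case Assumption~\ref{ass:hull} holds. Since $E(0)+tu\in\cV(0)$ implies $t\,u'\zeta_i\le1/2$, one also has
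\[
R\le\frac1{2h}=\frac{R_n}{1-\eps}.
\]
As $\eps$ is arbitrary, the first relation in \eqref{eq:value} follows. Since $d=1$ and $R_n\to\infty$, Theorem~\ref{th:upper} gives $M_\cC\le(\kappa+o(1))R_n$. Together with (i), this proves the second relation.

Under the $\cD$-strategy, the direction of each $z_i$ is constant, and until capture
\begin{equation}\label{eq:Ddist}
\|z_i(t)\|=1-2\int_0^t(\zeta_i'e(\tau))_+\,d\tau .
\end{equation}
Let $\gamma_n=\EE(u'\zeta_1)_+=c_n/(n-1)\sim(2\pi n)^{-1/2}$. Given $t<1/(2\gamma_n)$, let the evader use a control which maps the uniform distribution on $[0,t]$ to the uniform distribution on the unit sphere. Then \eqref{eq:Ddist} equals $1-2\gamma_nt>0$ for all $i$. Hence $M_\cD\ge1/(2\gamma_n)$.

Conversely, $m^{-1/2}=o(\gamma_n)$. By (b) and Markov's inequality, with probability tending to $1$ one has $\frac1m\sum_i(\zeta_i'u)_+\ge(1-o(1))\gamma_n$ for all unit vectors $u$. Averaging \eqref{eq:Ddist} over $i$ gives $M_\cD\le(1+o(1))/(2\gamma_n)$, which completes the proof.
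\end{proof}

By Theorem~\ref{th:value}, random placement is asymptotically optimal among all placements at distance at least one. For these games, the gain from cooperation is
\[
\frac{M_\cD}{M_\cC}=\Big(\frac{8}{3\sqrt3}+o(1)\Big)\sqrt{\pi\ln\frac mn}\ .
\]
The next result states how far $\underline B$ can be improved.

\begin{corollary}\label{cor:sharp}
Let $\mathcal G_\eta$ be the set of all games, with arbitrary $n$ and $m$, which satisfy Assumptions~\ref{ass:speed}--\ref{ass:hull} and $d\le\eta R$. Then
\[
\lim_{\eta\to0}\ \sup_{\mathcal G_\eta}\frac{M_\cC}{\underline B}=\lim_{\eta\to0}\ \sup_{\mathcal G_\eta}\frac{M_\cC}{R}=\frac{3\sqrt3}{4}.
\]
Moreover, the bound $M_\cC\ge T$ of Theorem~\ref{th:lower} fails for some games if $27/128$ is replaced by any larger constant.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:upper}, the second limit is at most $\kappa$. By Theorem~\ref{th:value}(ii), for instance with $m=n^2$, there are games with $d/R\to0$ and $M_\cC/R\to\kappa$. The two limits coincide by \eqref{eq:BR}. Finally, with a larger constant in \eqref{eq:criterion}, the proof of Theorem~\ref{th:value}(i) would give a factor larger than $\kappa$, contradicting \eqref{eq:value}.
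\end{proof}

\section{Example}\label{sec:example}

The games attaining the factor $\kappa$ above have growing dimension. In this section, an elementary argument shows that a smaller gap already occurs for $n=2$ and $m=3$. For small $\eps>0$, let
\begin{equation}\label{eq:example}
E(0)=(0,0),\quad P_1(0)=(-3,3),\quad P_2(0)=(1-\cos\eps,\ \sin\eps),\quad P_3(0)=(1-\cos\eps,\ -\sin\eps).
\end{equation}
The cell $\cV(0)$ is a thin triangle. One vertex is $V_1=(1,0)$, which is at distance $5$ from $P_1(0)$. The other two tend to $(-3,0)$ as $\eps\to0$. Hence $\underline B\to\max\{(1+5)/2,(3+3)/2\}=3$.

\begin{theorem}\label{th:planar}
For the games \eqref{eq:example}, $\liminf_{\eps\to0}M_\cC/\underline B\ge17/15$.
\end{theorem}
\begin{proof}
The evader first moves along $e=(1,0)$ for a time $1-\eps$. It is not captured, because it runs straight and stays in the interior of $\cV(0)$. Consider the positions at the end of this run. The vector $z_1$ lies within distance $1$ of $(-4,3)$. For $i=2,3$, the quantity $z_i'e$ has not increased, and $\|P_i-V_1\|\ge\eps$. Therefore
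\[
z_i'e\le\eps^2/2,\qquad 2\eps\,z_i'e\le\|z_i\|^2 ,
\]
which imply $z_i'e\le\frac12\sqrt\eps\,\|z_i\|$. So, the polar angles of $z_2$ and $z_3$ lie in $[\pi/2-\omega,\,3\pi/2+\omega]$, where $\omega=\arcsin(\sqrt\eps/2)$. Denote them by $\alpha_2\le\alpha_3$, relabeling if necessary.

The evader now takes a constant direction $v$, with polar angle $\varphi$. A pursuer with $z_i'v\le0$ can never capture it. There are two cases.

If $\alpha_3-\alpha_2\le\pi$, the interval $[\alpha_3-3\pi/2,\,\alpha_2-\pi/2]$ is nonempty and meets $[-\omega,\omega]$. For $\varphi$ in the intersection and $\eps$ small, one has $z_i'v\le0$ for $i=1,2,3$, and the evader escapes.

If $\alpha_3-\alpha_2>\pi$, take $\varphi=\alpha_2+\pi/2$. Then $z_2'v=0$, $z_3'v\le0$ and $|\varphi-\pi|\le\omega$. Only $P_1$ can capture the evader, whose position at any time $t\in[1-\eps,4]$ is within $o(1)$ of $(2-t,0)$. Capture at such a time requires $(5-t)^2+9\le t^2+o(1)$, that is, $t\ge17/5-o(1)$.

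Thus $M_\cC\ge17/5-o(1)$, and the claim follows from $\underline B\to3$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

A new lower bound on the cooperative capture time has been derived, together with a pursuit strategy showing that its constant is optimal. In the limit $d/R\to0$, and over all dimensions and team sizes, the Voronoi bound can be improved by the factor $3\sqrt3/4$ and by no more. This yields the asymptotic value of the game for uniformly random placements on a sphere, under \eqref{eq:regime}. The supremum of $M_\cC/\underline B$ has not been determined in any fixed dimension, nor when $d$ is comparable to $R$. For three pursuers in the plane, it lies between $17/15$ and the value $2$ given by \cite{cg20}. The asymptotic value for $m$ proportional to $n$, or exponential in $n$, also remains to be found.

\appendix[Proof of Theorem~\ref{th:upper}]

A point is called \emph{covered} at time $t$ if it lies outside $\cV(t)$. Since $r_0>R$, the sphere of radius $r_0$ centered at $E(0)$ is covered at time $0$. We show that, until capture, the evader remains enclosed in a covered sphere of radius $r(t)$.

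\medskip\noindent\emph{1) The strategy is well defined.}
In step~1, one has $0<\theta\le8/25$, $\dot r<0$ and $L\ge10d$. Since $z=Le-\ell w_L$,
\[
z'(w_L-e)=(L+\ell)(e'w_L-1)\le0,\qquad z'(w_\cD-e)=-2(z'e)_+\le0 .
\]
Hence $\|z\|$ is nonincreasing, and throughout step~1
\begin{equation}\label{eq:ell}
|\ell-L|\le\|z\|\le d\le L/10 .
\end{equation}
Setting $\bar w=(1-\theta)w_L+\theta w_\cD$, one has $\|\bar w\|\le1$ and
\[
\mu=\frac{\bar w'z+\sqrt{(\bar w'z)^2+(1-\|\bar w\|^2)\|z\|^2}}{\|z\|^2}\ge0 .
\]
The radicand is positive for $z\ne0$. Indeed, $\|\bar w\|=1$ forces $\bar w=w_L=w_\cD$, and the quantities $w_\cD'z=-|z'e|$ and $w_L'z=(Lz'e-\|z\|^2)/\ell$ cannot both vanish. In step~2, both moves equal $e-z/L$ when $\ell=L$. So, in each step, the feedback law is measurable in $t$ and locally Lipschitz in $z\neq0$, uniformly in $e$. The closed-loop equations have a unique solution until capture or until $r=0$, and they define a nonanticipative strategy.

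\medskip\noindent\emph{2) A test for remaining covered.}
Fix a pursuer $P$, with relative position $z$ and velocity $w$, and let $X(t)$ be an absolutely continuous curve. Define
\[
x=X-E,\qquad s=\tfrac12\|z\|^2,\qquad \sigma=s-Lz'e=\tfrac12(\ell^2-L^2),
\]
\[
g=\tfrac12\big(\|P-X\|^2-\|E-X\|^2\big)=s-x'z .
\]
The point $X$ is covered if and only if $g<0$ for some pursuer. Differentiation gives
\begin{equation}\label{eq:gdot}
\dot g=G(w)-z'\dot X,\qquad G(w)=(z-x)'w+x'e .
\end{equation}
Notice that $(z-x)'z=s+g$ and $(x-Le)'z=\sigma-g$. Substituting \eqref{eq:wD} and \eqref{eq:wL}, and using $\ell-L=2\sigma/(\ell+L)$, one obtains
\begin{align}
G(w_\cD)&=-(z'e)_--\frac{(z'e)_+}{s}\,g,\label{eq:GD}\\
G(w_L)&=-\psi\sigma-\frac g\ell,\qquad \psi=\frac{\ell+L-2x'e}{\ell(\ell+L)} .\label{eq:GL}
\end{align}
We work on a compact time interval on which $r>0$ and no capture occurs. We write $O(g)$ for a multiple of $g$ whose coefficient is bounded on that interval. If $\dot g\le O(g)$ for almost all times at which $g<0$, then by Gronwall's inequality a negative $g$ stays negative. If this holds for every pursuer, a covered point $X$ remains covered.

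\medskip\noindent\emph{3) Analysis of step 1.}
For $\|x\|=r$, define
\[
\psi_0=\frac{L-x'e}{L^2},\qquad Y(x)=-(1-\theta)\psi_0\,(x-Le)+\frac{\theta}{2L}(x+Le).
\]
A direct computation gives
\[
\psi-\psi_0=\frac{L-\ell}{L\ell}\Big(1-\frac{x'e}{L}\cdot\frac{2L+\ell}{L+\ell}\Big).
\]
By \eqref{eq:step1} and \eqref{eq:ell},
\begin{equation}\label{eq:psi}
|\psi-\psi_0|\le\frac{10\,d}{9L^2}\Big(1+\frac2{\sqrt3}\cdot\frac{29}{19}\Big)\le\frac{2\sqrt3\,d}{L^2}=\frac{\theta}{2L}.
\end{equation}
Since $G$ is affine, \eqref{eq:GD} and \eqref{eq:GL} give
\[
G(w)=-(1-\theta)\psi\sigma-\theta(z'e)_--\mu s+O(g).
\]
On the other hand,
\[
z'Y=-(1-\theta)\psi_0\sigma+\frac\theta{2L}(s+Lz'e)+O(g).
\]
Subtracting, and using \eqref{eq:psi} and $z'e+2(z'e)_-=|z'e|$, one gets
\begin{equation}\label{eq:key}
G(w)-z'Y\le\frac\theta{2L}\big(|\sigma|-s-L|z'e|\big)+O(g)\le O(g).
\end{equation}

Next, we bound the radial component of $Y-e$. Let $u=x/r$, $c=u'e$ and $a=r/L=2/\sqrt3$. Then
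\[
u'(Y-e)=-(1-\theta)\big[(1-ac)(a-c)+c\big]+\frac\theta2(a-c).
\]
The term in square brackets satisfies
\[
(1-ac)(a-c)+c=a\Big(c-\frac a2\Big)^2+a-\frac{a^3}{4}\ \ge\ a-\frac{a^3}{4}=\frac1\kappa .
\]
Therefore
\begin{equation}\label{eq:radial}
u'(Y-e)\le-\frac1\kappa+\theta\Big(\frac1\kappa+\frac{a+1}{2}\Big)\le-\frac1\kappa+2\theta=\dot r .
\end{equation}

Consider the following equation on the unit sphere, where $Y$ is evaluated at $x=ru$:
\[
r\dot u=(Y-e)-u\,u'(Y-e).
\]
Its right-hand side is tangent to the sphere, bounded, measurable in $t$ and uniformly Lipschitz in $u$. So it can be solved forwards and backwards in time, and its flow maps the sphere onto itself. Along a solution, the point $X=E+ru$ satisfies
\[
\dot X=Y+\lambda x,\qquad\lambda=\frac{\dot r-u'(Y-e)}{r},
\]
and $\lambda\ge0$ by \eqref{eq:radial}. By \eqref{eq:gdot} and \eqref{eq:key},
\[
\dot g\le O(g)-\lambda(s-g)\le O(g).
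\]
Thus, throughout step~1, the sphere of radius $r(t)$ centered at $E(t)$ is covered.

If $r_0>25d$, then \eqref{eq:step1} and $16\kappa=12\sqrt3<24$ show that step~1 lasts
\begin{equation}\label{eq:t1}
t_1=\kappa\int_{25d}^{r_0}\frac{r\,\mathrm{d}r}{r-12\sqrt3\,d}=\kappa(r_0-25d)+27d\,\ln\frac{r_0-12\sqrt3\,d}{(25-12\sqrt3)\,d}\le\kappa r_0+27d\,\ln\Big(1+\frac{r_0}{d}\Big).
\end{equation}
Otherwise $t_1=0$, and the last bound holds trivially.

\medskip\noindent\emph{4) Analysis of step 2.}
At time $t_1$, the sphere of radius $r_1$ centered at the evader is covered. Let each of its points move according to
\[
\dot X=\frac{E+Le-X}{2L}.
\]
Since $1/(2L)=-\dot r/r$, the difference of two solutions is proportional to $r(t)$. Hence these points form a sphere $\cS(t)$ of radius $r(t)$. As long as the evader belongs to the closed ball bounded by $\cS(t)$, every $X\in\cS(t)$ satisfies $\|x\|\le2r=L/2$. By \eqref{eq:gdot},
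\[
\dot g=G(w)+\frac{\sigma-g}{2L}.
\]
If $\ell<L$, then $\sigma<0$, and \eqref{eq:GD} gives $\dot g\le O(g)$.

If $\ell\ge L$ and $g<0$, then $\|z-x\|<\|x\|$, so that $\|Le-x\|\ge\ell-\|x\|\ge0$. Squaring gives
\[
L^2-2Lx'e\ge\ell^2-2\ell\|x\|\ge\ell^2-\ell L ,
\]
that is, $L(\ell+L-2x'e)\ge\ell^2$. Hence
\[
\psi\ge\frac{\ell}{L(\ell+L)}\ge\frac1{2L}.
\]
Since $\sigma\ge0$, equation \eqref{eq:GL} gives $\dot g\le O(g)$ in this case as well.

Suppose that no capture occurs before time $t_1+8r_1$, at which $r$ vanishes. If the evader reached $\cS(t)$ earlier, then at the first such time its own position would be covered, which is impossible. So the evader stays inside $\cS(t)$, and $\cS(t)$ stays covered. A pursuer with $g<0$ at a point of $\cS(t)$ satisfies $\|z\|<2\|x\|\le4r(t)$. Therefore $\min_i\|z_i(t)\|\to0$, and by continuity capture occurs at time $t_1+8r_1$.

In all cases, the game lasts at most $t_1+8r_1\le t_1+200d$. Using \eqref{eq:t1} and letting $r_0\to R$ proves \eqref{eq:upper}. \hfill$\blacksquare$

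\end{document}
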